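# On the Cost of Firing Delta Rules: Conditional Lower Bounds and a Linear-Time Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilad, Deutch and Roy repair databases with delta rules and show that two of their semantics, end and stage, are computable in polynomial time. We determine how far this bound can be improved. For a fixed program of hypertree width w and a database of n tuples, end semantics takes O(n^w) time, and naive evaluation of stage semantics takes O(n^{w+1}). We show that the extra factor is necessary in the worst case, under either the Hyperclique hypothesis or SETH. Under the Hitting Set hypothesis, acyclic programs can need essentially quadratic time even when the algorithm chooses the firing order.

We then give a syntactic condition on rules that guarantees linear time. Under the Triangle and Hyperclique hypotheses, every self-join-free rule that violates it forces superlinear time when combined with simple cascade rules. All our hard programs are syntactically recursive but bounded, as the original framework permits. Finally, for recursive programs it is undecidable whether stage and end semantics always agree.

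## 1 Introduction

Deleting tuples is a classical way to repair an inconsistent database [10], and deletions often cascade through foreign keys and triggers. Gilad, Deutch and Roy [14] model such repairs by *delta rules*. A rule body can test both for tuples that are still present and for tuples that have been deleted. Of their four semantics, independent and step are NP-hard, while end and stage are in PTIME. They evaluate the latter two naively, report similar running times, and liken stage semantics to seminaive Datalog evaluation.

Seminaive evaluation, however, relies on monotonicity. Under stage semantics, one deletion can create a match of a rule and a later deletion can destroy it. Although each tuple changes only once, this turns out to be expensive.

**Example 1.1.** The following rule withdraws a review by a dismissed referee if the reviewed paper cites a paper still credited to a dismissed author.

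```
(★) Δ_Review(b,p) :- Review(b,p), Δ_Referee(b), Cite(p,q),
                     Writes(a,q), Δ_Author(a)
```

Suppose that other cascade rules dismiss referees and authors and remove reviews. If they never delete from Writes, stage semantics takes linear time. If they may delete from Writes, it takes O(n^{3/2}) time, and this exponent is optimal for suitable cascade rules under the NFA Acceptance hypothesis. End semantics is linear in both cases.

### Our Contributions

**Optimality of naive evaluation.** For every w, the Hyperclique hypothesis yields one program of width w whose stage semantics needs n^{w+1−o(1)} time. SETH yields programs approaching the same exponent (Theorem 3.2).

**Choosing the firing order.** A heuristic for step semantics may fire rules in any order. Under the Hitting Set hypothesis, this freedom does not lower the worst-case exponent 2 of acyclic programs (Theorem 3.3).

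**A dichotomy for linear time.** We identify one obstruction, which we call a *crossing*. Acyclic rules without crossings can be evaluated in linear time. Under the Triangle and Hyperclique hypotheses, no other self-join-free rule can be added to this class (Theorem 4.4). If the head touches an end of a crossing, the NFA Acceptance hypothesis gives the bound n^{3/2−o(1)}, which is tight for (★) (Theorem 4.5).

**Whole programs.** Under the Hyperclique hypothesis, the dichotomy has no decidable analogue for programs. Unconditionally, one cannot decide whether end semantics may be substituted for stage semantics (Theorem 5.1).

| Rules | End | Stage | Some run |
|---|---|---|---|
| Width w | O(n^w) | O(n^{w+1}), conditionally tight | O(n^{w+1}), conditionally tight for w = 1 |
| Width w, at most one delta atom each | O(n^w) | O(n^w) | O(n^w) |
| Acyclic, no crossing | O(n) | O(n) | O(n) |

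The gap requires syntactic recursion, since a program without it has a constant number of stages. The programs in our lower bounds are nevertheless bounded, which is the standing assumption of [14].

## 2 Preliminaries

**Delta programs.** A delta rule has the form Δ_R(x) :- R(x), A₁, …, A_l, where x is a tuple of variables and each A_i is a base atom or a delta atom. We call R(x) its *head atom*. Our rules have no constants or comparisons. A rule is *self-join-free* if no relation occurs twice in its body, counting Δ_R as an occurrence of R. A program is *bounded* if, read as Datalog, it is equivalent to a non-recursive program.

**Runs.** A *state* is a set S ⊆ D of deleted tuples. Base atoms are evaluated in D∖S and delta atoms in S. A tuple is *enabled* if it is the image of a head atom under a satisfying assignment. A *run* S₀ = ∅, S₁, … repeatedly adds a nonempty set of enabled tuples until none is enabled. Its last state is its *outcome*.

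Stage(P,D) is the outcome of the run that always adds all enabled tuples. Step(P,D) is a smallest outcome of a run that adds one tuple at a time. End(P,D) is the Datalog fixpoint, in which base atoms are always evaluated in D.

**Width.** A program has *width w* if every body has a tree decomposition in which each bag is covered by at most w atoms. Width 1 is called *acyclic*. The *graph* of a body joins variables that share an atom. A body is acyclic exactly when its graph is chordal and every clique lies in an atom [4].

**Hypotheses.** The program is fixed, n = |D|, and we use a word RAM with O(log n)-bit values. The hypotheses and lower bounds allow bounded-error randomized algorithms. A problem *needs n^{a−o(1)} time* if it has no O(n^{a−ε}) algorithm for any ε > 0.

- **Triangle** [1]. For some δ > 0, triangle detection in graphs with m edges is not in O(m^{1+δ}) time.
- **Hyperclique** [19]. For k > h ≥ 3, detecting a k-clique in an h-uniform hypergraph on m vertices needs m^{k−o(1)} time.
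- **SETH**, through the following consequence [22]. For every k ≥ 2 and ε > 0 there is an integer c for which this problem is not in O(m^{k−ε}) time: given k lists of m subsets of a universe of size c log m, can one choose a set from each list so that their intersection is empty?
- **Hitting Set** [2]. For every ε > 0 there is an integer c for which this problem is not in O(m^{2−ε}) time: given two such lists, does some set in the first intersect every set in the second?
- **NFA Acceptance** [7, Lemma 2.3]. Given a digraph on m vertices with 2-colored edges, vertices s and t, and a color word of length Θ(m), deciding whether an s–t walk spells the word needs m^{3−o(1)} time.

## 3 Complexity of Evaluating Delta Programs

We begin with upper bounds. Full proofs of all statements are in the appendix.

**Proposition 3.1.** *Let P have width w. Then End(P,D) is computable in O(n^w) time. Stage(P,D), and some run that deletes one tuple at a time, are computable in O(n^{w+1}) time. The latter bound drops to O(n^w) if every rule has at most one delta atom.*

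Every rule in the experiments of [14] has at most one delta atom. In general, the extra factor n cannot be avoided.

**Theorem 3.2.** *Let w ≥ 1.*

1. *Under the Hyperclique hypothesis, there is a bounded program of width w whose stage semantics needs n^{w+1−o(1)} time.*
2. *Under SETH, for every ε > 0 there is a bounded program of width w whose stage semantics is not computable in O(n^{w+1−ε}) time.*

**Theorem 3.3.** *Under the Hitting Set hypothesis, for every ε > 0 there is a bounded acyclic program for which no O(n^{2−ε}) algorithm outputs the outcome of some run.*

Theorem 3.3 applies to every heuristic for step semantics that returns a legal outcome, however far from minimum.

*Proof sketch.* Let Match be the conjunction, over i = 1, …, d, of

```
E_i1(x_1,y_i1), …, E_iw(x_w,y_iw), O_i(y_i0,y_i1,…,y_iw),
F_i(y_i0,s_i,t_i), Δ_T(s_i), T(t_i)
```

and consider these rules:

```
(0)  Δ_Z(u)   :- Z(u)
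(1)  Δ_T(t)   :- T(t), Δ_Z(t)
(2)  Δ_T(t)   :- T(t), Next(s,t), Δ_T(s)
(3)  Δ_T(t)   :- T(t), Z(u), Δ_Z(u)
(4)  Δ_Out(o) :- Out(o), Match
(2') Δ_T(t)   :- T(t), Next(s,t), Δ_T(s), Match
```

Rules (0)–(2) run a clock. Each branch of Match reads the current time at the boundary between deleted and surviving T-tuples. The branches therefore agree on a value without sharing a variable for it. Rule (3) never fires in a run, but it makes the program bounded.

Rules (0)–(4) give Theorem 3.2. For Theorem 3.3 we replace (2) and (4) by (2'), so the clock advances only when Match holds. ∎

## 4 Identifying Linear-Time Cases

Fix a set 𝒟 of *deletable* relations, containing every relation that occurs in a head or a delta atom. Delta atoms are *growing*. Base atoms over 𝒟 are *shrinking*, and the other atoms are *static*.

**Definition 4.1.** A set of variables is *mixed* if it is connected in the graph of the body and meets both a growing atom and a shrinking atom. A *crossing* consists of disjoint sets U, {y}, {z}, W such that:

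- U and W are mixed, and
- two of the four sets are joined by an edge exactly when they are consecutive in this list.

A body, or its rule, is *tame* if it is acyclic and has no crossing.

No atom meets both U and W. A crossing therefore needs at least two growing atoms and at least two shrinking atoms.

**Example 4.2.** The graph of (★) is the path b–p–q–a. The set {b} is mixed because of Δ_Referee and Review. The set {a} is mixed exactly when Writes is deletable. In that case {b}, {p}, {q}, {a} is a crossing, and otherwise (★) is tame.

For the algorithm, give each atom e its own relation R_e and an initial set of *live* tuples. An *update* makes a tuple of a growing atom live, or a tuple of a shrinking atom dead. A *monitor* processes updates. On request, it returns in O(1) time a satisfying assignment over live tuples, or reports that none exists.

**Lemma 4.3.** *Every tame body has a monitor whose preprocessing and updates take O(Σ_e |R_e|) time in total.*

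*Proof sketch.* A variable whose neighbors form a clique, and which is not mixed, can be projected away while keeping all changes monotone. When no such variable remains, the absence of a crossing forces the query to be hierarchical. ∎

**Theorem 4.4 (Dichotomy).**

1. *If all rules of P are tame, then Stage(P,D), and some run that deletes one tuple at a time, are computable in O(n) time.*
2. *Let r be a self-join-free rule that is not tame for 𝒟. There is a set C of acyclic rules, each with at most one delta atom and deleting only from 𝒟 or from fresh relations, such that C ∪ {r} is bounded. Under the Triangle and Hyperclique hypotheses, its stage semantics is not computable in O(n^{1+δ}) time, for some δ > 0.*

The rules in C are themselves tame. When the head touches an end of a crossing, the output of r can be fed back into r, which gives a stronger bound.

**Theorem 4.5.** *Let r be self-join-free, with a crossing whose set U meets the head atom. Under the NFA Acceptance hypothesis, stage semantics for C ∪ {r} needs n^{3/2−o(1)} time. Conversely, for a program consisting of (★) and tame rules, it is computable in O(n^{3/2}) time.*

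## 5 Analyzing Whole Programs

Theorem 4.4 classifies a rule by its worst context. A particular program may be easier, because a hard rule may never fire. It may also agree with end semantics, so that the faster algorithm applies. Neither situation can be recognized in general.

**Theorem 5.1.**

1. *It is undecidable whether Stage(P,D) = End(P,D) for all D, even for recursive programs whose rules are all tame.*
2. *Under the Hyperclique hypothesis, no algorithm separates the bounded acyclic programs whose stage semantics takes O(n) time from those for which it needs n^{2−o(1)} time.*

*Proof sketch.* We simulate a two-counter machine along the paths of the database. A counter is stored as the delay between two deletions at a vertex. Only the earliest signals to reach a vertex matter, so the simulation is correct on every database. ∎

## 6 Related Work

**Delta rules and Datalog.** The framework and its PTIME bounds are from [14]. We know of no earlier fine-grained lower bounds for it. Our bound for end semantics is in line with known algorithms for guarded and acyclic Datalog [15, 24], and we do not claim it as new.

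**Query maintenance.** Hierarchical joins admit constant-time updates [5], and the last step of Lemma 4.3 uses that data structure. Insert-only updates are known to be cheap for acyclic joins [3, 21]. Kara et al. [17] study queries over static and fully dynamic relations.

The closest work is by Hu and Wang [16]. They characterize constant-time maintenance under FIFO updates, and under sequences that are insertion-only or FIFO on subqueries. Lemma 4.3 is in the same spirit, for static, growing and shrinking atoms. Lower bounds for maintenance let an adversary supply the updates. Here a fixed program must generate them from one database, and in Theorem 3.3 the algorithm chooses their order.

**Fine-grained complexity.** We use several known techniques. Scanning candidates over time and splitting sets into blocks appear in dynamic lower bounds [1]. Embeddings of cliques and hypercliques into patterns are developed in [13, 19]. The connection between automata and iterated matrix-vector products is from [7].

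A run of an acyclic program can be checked in linear time, given the assignments it uses. Such certificates are a known barrier to reductions from SETH [8], which is why Theorem 3.3 uses Hitting Set.

**Inflationary computation.** Encoding numbers by timing underlies undecidability results for modal inflationary fixpoints [11] and distributed automata [18]. Theorem 5.1 adapts that idea to delta rules.

## 7 Conclusions and Future Work

Under the stated hypotheses, naive evaluation of stage semantics is optimal in the worst case at every width. Among self-join-free rules, linear time can be guaranteed exactly for the tame ones. We have not classified rules with self-joins that are not tame, or determined the exponent of every hard rule. It also remains open whether Theorem 3.3 holds for a single program, or with exponent w+1 at width w.

## Appendix – Full Proofs

### Proofs from Section 3

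**Proof of Proposition 3.1.** A run has at most n+1 states. In each state, we materialize the bags and apply semijoins [23]. This finds all enabled tuples in O(n^w) time, giving the O(n^{w+1}) bound.

For the other bounds, add a static atom for each bag. Its relation is the projection of the join, in D, of the atoms covering the bag, reading Δ_R as R. The body becomes acyclic, its satisfying assignments are unchanged, and its relations have total size O(n^w). With at most one delta atom it has no crossing, so the algorithm of Theorem 4.4(1) applies.

For end semantics, treat every base atom other than the head atom as static. There is one shrinking atom, hence no crossing, and Lemma 4.3 gives a monitor for each rule. Whenever a monitor returns an assignment, make its head tuple dead in that rule's head atom and live in all delta atoms of its relation. Each rule reports each tuple at most once, and the process ends at the Datalog fixpoint. ∎

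**Proof of Theorems 3.2 and 3.3.** Let P_{w,d} consist of rules (0)–(4). Let P′_d consist of (0), (1), (2') and (3), with w = 1.

*Width and boundedness.* Decompose Match with the root bag {x₁, …, x_w}. Below it, for each i, place a path of three bags:

1. the variables of E_{i1}, …, E_{iw};
2. the variables of O_i;
3. the variables of F_i.

Every bag is covered by at most w atoms. In the Datalog reading, Δ_T is empty if Z is empty, and otherwise rule (3) derives all of T. Thus (2) and (2') are redundant, and both programs are bounded. In a run, Z(u) and Δ_Z(u) never hold together, so (3) never fires.

*The database.* Suppose we are given maps f_{il} on [m] = {1, …, m}, for 1 ≤ i ≤ d and 0 ≤ l ≤ w, and relations O_i of size O(m). Call j ∈ [m] *matched* if there are x₁, …, x_w ∈ [m] with

(f_{i0}(j), f_{i1}(x₁), …, f_{iw}(x_w)) ∈ O_i for every i.

Set Z = Out = {0}, T = {0, …, m} and Next = {(j−1, j) : j ∈ [m]}. Let E_{il} be the graph of f_{il}, and let F_i = {(f_{i0}(j), j−1, j) : j ∈ [m]}. Then n = O(m).

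Suppose the deleted T-tuples are 0, …, j−1, with j ∈ [m]. Every branch of Match is forced to use (s_i, t_i) = (j−1, j), so Match holds exactly when j is matched. If none or all of T is deleted, Match is false. Consequently:

- Under stage semantics, P_{w,d} passes through every prefix of T. It deletes Out(0) exactly when some j is matched.
- P′_d has a single run, which stops just before the first unmatched j. It deletes T(m) exactly when every j is matched.

*Hyperclique.* Take a 3-uniform hypergraph on v vertices, put m = v³, and identify [m] with vertex triples. The tuple (j, x₁, …, x_w) then has k = 3w+3 vertex positions. Use one index i for each set of three positions, so d depends only on w.

Let f_{il} retain the coordinates of its argument that belong to those three positions. Let O_i require the three retained vertices to form an edge, so |O_i| ≤ m. Some j is matched exactly when there is a k-clique. An O(n^{w+1−ε}) algorithm would therefore detect one in O(v^{k−3ε}) time.

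*SETH.* Take the constant c for k = w+1 and ε, and put d = (w+1)c. Split the universe into d blocks of size at most ⌈(log m)/(w+1)⌉. Number the lists 0, …, w, and let f_{il}(x) be the intersection of block i with set x of list l.

Let O_i contain all (w+1)-tuples of subsets of block i with empty intersection. It has size O(m). Some j is matched exactly when one can choose a set from each list with empty intersection.

*Hitting Set.* Use the same encoding with w = 1 and the constant c of the Hitting Set hypothesis. An index j is unmatched exactly when set j of the first list intersects every set of the second. The unique outcome of P′_d thus decides the instance. ∎

### Proofs from Section 4

**Proof of Lemma 4.3.** We use induction on the number of variables, the case of none being trivial. All tuples are known in advance, so radix sorting links them to their projections in linear time.

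Let G be the graph of the body. Write N(·) and N[·] for open and closed neighborhoods. A variable v is *simplicial* if N[v] is a clique.

*Case 1: some simplicial v is such that {v} is not mixed.* By acyclicity, some atom g has exactly the variables N[v]. Let J consist of the tuples of R_g whose restrictions to all atoms containing v are live.

Replace those atoms by one atom on N(v). Its relation is the projection of R_g, and its live set is the projection of J. Declare it growing if a replaced atom was growing, shrinking if one was shrinking, and static otherwise. The first two cases cannot both occur, so J changes monotonically in the declared direction.

Maintain, for each projected tuple, a list of its extensions in J. This takes linear total time, and it extends any satisfying assignment of the new body to v in O(1) time.

The new graph is G−v, and each of its cliques still lies in an atom. Thus the new body is acyclic. Suppose it has a crossing U, {y}, {z}, W.

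- If neither U nor W meets N(v), this is a crossing of the old body.
- Otherwise, by symmetry, U meets N(v). The clique N(v) then avoids {z} ∪ W. The set U ∪ {v} is connected and meets all replaced atoms, so it is mixed in the old body. Replacing U by U ∪ {v} gives a crossing of the old body.

Both are impossible, so the new body is tame and induction applies.

*Case 2: every simplicial variable is mixed.* We first show that G has no induced path a–y–z–b. Suppose it has one. Let A be the component of G−N[z] containing a, and let B be the component of G−N[y] containing b.

We use two facts of Dirac [12]. In a chordal graph, minimal separators are cliques. Also, a chordal graph that is not complete has two nonadjacent simplicial vertices.

The set N(A) is a minimal a–z separator, hence a clique. Applying the second fact to the graph induced on A ∪ N(A) shows that A contains a simplicial vertex of G. The same holds for B. Hence A and B are mixed.

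Since y ∈ N(A), we have N(A) ⊆ N[y], so B avoids N(A). As B is connected and b ∉ A, it also avoids A. Thus A, {y}, {z}, B is a crossing, a contradiction.

So G has no induced path or cycle on four vertices. Adjacent variables therefore have nested closed neighborhoods. Let K₁, …, K_p be the maximal cliques, and put I(x) = {j : x ∈ K_j}. The inclusion N[x] ⊆ N[x′] implies I(x) ⊆ I(x′), so any two sets I(x) are nested or disjoint.

Each K_j is the variable set of an atom g_j. Attach g_j to K_j, and attach every other atom to a maximal clique containing its variables. Let J_j consist of the tuples of R_{g_j} whose restrictions to all attached atoms are live. Each tuple enters or leaves J_j only O(1) times. It remains to maintain the join of the J_j, which we do as in [5].

Arrange the sets I(x), the singletons and {1, …, p} in a tree by inclusion. For a node I, put X_I = {x : I ⊆ I(x)}. At a leaf {j}, store J_j. At an inner node I, store the intersection of the projections onto X_I of its children's relations. Keep a list of extensions for each projected tuple.

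A change at a leaf changes at most one tuple at each ancestor, so it costs O(1). A variable that occurs below two children of I belongs to X_I. Hence the join is nonempty exactly when the root relation is, and following the lists downward produces an assignment in O(1) time. ∎

**Proof of Theorem 4.4(1).** Keep a monitor for each rule. Initially, base tuples are live and delta tuples are dead.

To compute a stage, repeatedly request an assignment, record its head tuple, and make that tuple dead in this rule's head atom only. This does not affect assignments with other head tuples. When all monitors report no assignment, the recorded tuples are exactly the enabled ones. Now apply their deletion to all atoms.

Each rule records each tuple at most once, and there are at most n stages, so the total time is O(n). To delete one tuple at a time, apply each deletion immediately. ∎

**Proof of Theorem 4.4(2).** Let H be the head relation of r. The set C consists of (0)–(3) and the following rules, where x and x′ are tuples of variables.

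```
(5) Δ_R(x)     :- R(x), Z(u), Δ_Z(u)            for R in 𝒟
(6) Δ_R(x)     :- R(x), At_R(x,t), Δ_T(t)       for R in 𝒟
(7) Δ_R(x)     :- R(x), Link_R(x,x'), Δ_H(x')   for Δ_R in the body of r
(8) Δ_Log(x,t) :- Log(x,t), T(t), Δ_H(x)
```

All are acyclic and have at most one delta atom.

*Boundedness.* Consider the Datalog reading. If Z is nonempty, (3) and (5) derive all of T and 𝒟 in the second round, and (8) finishes in the third. If Z is empty and r has a delta atom, nothing is derived. If Z is empty and r has no delta atom, there are no rules (7), and only r and then (8) can fire. So the fixpoint is always reached within three rounds.

*Scheduling.* Take Z = {2}, let T be a sufficiently long integer interval starting at 2, and let Next be its successor relation. Under stage semantics, T(t) ∈ S_i exactly when i ≥ t. Rules (3) and (5) never fire.

For τ ≥ 3, we *schedule* R(x) for time τ by inserting At_R(x, τ−1). The tuple then enters S_τ, unless it was deleted earlier. A tuple Log(x,t) is deleted exactly when H(x) ∈ S_{t−1}. The Link relations are empty in this proof.

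*Cyclic bodies.* Take any database for the Boolean query obtained from the body by dropping the Δ signs. Schedule all tuples of growing atoms for time 3, and nothing else. Since r is self-join-free, it deletes an H-tuple exactly when that query is true.

By [6], either triangle detection or, for some k ≥ 4, the query for k-cliques in (k−1)-uniform hypergraphs reduces in linear time to any given cyclic self-join-free Boolean query. The two hypotheses give the bound.

*Encoding a crossing.* Take a graph with layers V₁, …, V₄ and edges only between consecutive layers. Associate the layers with the classes U, {y}, {z}, W. Each atom meets no class, one class, or two consecutive classes. Give it, respectively, a single tuple, one tuple per vertex of that layer, or one tuple per edge between those layers. Variables in a class take the corresponding vertex as their value, and other variables take ⊥.

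Since U and W are connected, assignments over these relations correspond to paths v₁v₂v₃v₄ through the layers. Say that a tuple *carries* the vertices occurring in it. No tuple carries vertices of both V₁ and V₄. Tuples of growing atoms that carry neither kind are scheduled for time 3.

To give a vertex of V₁ ∪ V₄ the *window* [α, β), schedule the tuples carrying it for α in growing atoms and for β in shrinking atoms. Since U and W are mixed, an assignment can use that vertex in S_i only if α ≤ i < β.

*Triangles.* Take a graph with m edges on the vertices 1, …, v, none of them isolated. Let each layer be a copy of the vertex set, joined to the next layer by a copy of the edge set. Give both end copies of j the window [3j, 3j+3). Until r first fires, its body holds in S_i exactly when ⌊i/3⌋ is a vertex on a triangle.

For each tuple H(x), insert Log(x, τ−1). Here τ is its scheduled time, or 3v+6 if it is not scheduled. This Log-tuple is deleted exactly when H(x) ∈ S_{τ−2}.

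If there is no triangle, r never fires and no Log-tuple is deleted. Otherwise, let j be the least vertex on a triangle. Then r fires in S_{3j}, on a tuple with τ = 3j+3 or τ = 3v+6. That tuple is in S_{3j+1} ⊆ S_{τ−2}, so its Log-tuple is deleted. The database has O(m) tuples, and the Triangle hypothesis gives the bound. ∎

**Proof of Theorem 4.5.** *Lower bound.* Let the color word be c₁…c_L. Let Q_j be the set of vertices reached from s by walks spelling c₁…c_j, with Q₀ = {s}. Apply the encoding above to these layers, where p and q range over the vertices of the digraph:

- V₁ consists of the pairs (q,j) with 1 ≤ j ≤ L.
- V₂ consists of the pairs (q,c), where c is a color.
- V₃ consists of the vertices p.
- V₄ consists of the pairs (p,j) with 0 ≤ j < L.

Join (q,j) to (q,c_j). Join (q,c) to p when there is an edge p→q of color c. Join p to every (p,j). The head atom meets U, and (q,j) ∈ V₁ has one neighbor, so exactly one head tuple h(q,j) carries it.

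Give (q,j) ∈ V₁ the window [3j, 3j+3). For (p,j) ∈ V₄, schedule the tuples carrying it in shrinking atoms for 3j+4. Treat those in growing atoms as follows:

- If j ≥ 1, link them to h(p,j) through rule (7), so they are deleted one stage after it.
- If j = 0, schedule them for time 3 when p = s, and never otherwise.

We claim that h(q,j) ∈ S_{3j+1} if q ∈ Q_j, and h(q,j) ∉ S_{3j+2} otherwise.

Because of its window, h(q,j) cannot be deleted before S_{3j+1}. So for j ≥ 1, the vertex (p,j) ∈ V₄ can be used only in S_{3j+2} and S_{3j+3}. For j = 0 it can be used only in S₃. In particular, r never fires in a state S_{3j+1}.

In S_{3j}, only the vertices (p,j−1) of V₄ can be used. For j ≥ 2, such a vertex is usable exactly when h(p,j−1) ∈ S_{3j−1}. By induction this means p ∈ Q_{j−1}, which is also the condition for j = 1. Hence r enables h(q,j) in S_{3j} exactly when q ∈ Q_j. This proves the claim.

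The tuple Log(h(t,L), 3L+2) is therefore deleted exactly when t ∈ Q_L. The database has O(m²) tuples, so an O(n^{3/2−ε}) algorithm would solve the instance in O(m^{3−2ε}) time.

*Upper bound.* It suffices to give a monitor for (★) with total time O(n^{3/2}), and then use the algorithm of Theorem 4.4(1).

View Cite as a bipartite graph. Call a left vertex p *active* if Review(b,p) and Δ_Referee(b) are both live for some b. Define active right vertices using Writes and Δ_Author. Each Review or Writes tuple starts and stops providing such support at most once. So there are O(n) changes of activity, and lists of supporting tuples can be maintained in O(n) total time.

As in [9], orient each edge toward an endpoint of larger or equal degree in D. Every out-degree is then at most √(2n). Each vertex stores its active in-neighbors over live edges. A global list holds the active vertices that have such a neighbor.

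A change of activity costs O(√n), and an edge deletion costs O(1). An entry of the global list yields a satisfying assignment in O(1) time, and the list is empty exactly when there is none. ∎

### Proofs from Section 5

**Proof of Theorem 5.1(1).** Halting from empty counters is undecidable for deterministic two-counter machines [20]. Fix such a machine M, with initial state q₀ and a halting state h ≠ q₀ that loops.

A *situation* θ specifies a state and which counters are zero. It determines a next state next(θ) and counter changes d₁(θ), d₂(θ) ∈ {−1,0,1}, where a zero counter is never decremented. Let (q_j, k_{1j}, k_{2j}) be configuration j of the computation, and let θ_j be its situation.

The program P_M uses static relations Start and Edge, and unary relations called *marks*. The marks are St_q, New, Tr_θ, Tr′_θ, Go, and A_c^i for c ∈ {1,2} and 0 ≤ i ≤ 3. A vertex is *complete* if D contains all its marks.

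Write X ⇐ φ for the set of rules Δ_X(v) :- X(v), φ, ψ. Here ψ ranges over all conjunctions that choose Y(v) or Δ_Y(v) for every mark Y. These rules thus apply only to complete vertices. The program is:

- (a) St_{q₀}, A₁⁰, A₂⁰ ⇐ Start(v).
- (b) New ⇐ ΔSt_q(v), for every q.
- (c) Tr_θ ⇐ ΔSt_q(v), New(v), B₁, B₂. Here q is the state of θ, and B_c is ΔA_c⁰(v) if counter c is zero in θ and A_c⁰(v) otherwise.
- (d) Tr′_θ ⇐ ΔTr_θ(v), and A_c^{i+1} ⇐ ΔA_c^i(v) for i < 3.
- (e) St_{next(θ)} ⇐ Edge(u,v), ΔTr′_θ(u), and A_c⁰ ⇐ Edge(u,v), ΔTr_θ(u), ΔA_c^{2+d_c(θ)}(u).
- (f) Go ⇐ ΔSt_q(v), New(v), for q ≠ h.
- (g) X ⇐ ΔA₁³(v), ΔA₂³(v), for every mark X ≠ Go.

Every rule has at most two variables and is tame.

Call v *reachable* if a path of complete vertices leads to it from a vertex in Start. Its *distance* is the least length of such a path. Under either semantics, only reachable vertices lose marks. A tuple is deleted *at time i* if it first belongs to S_i. Put ρ_j = 3j+1.

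*Claim.* Under stage semantics, a vertex of distance j loses St_{q_j} at time ρ_j, and no other St-mark by then. It loses A_c⁰ at time ρ_j + k_{cj}.

Consider a vertex that follows this timetable, and put k = max(k_{1j}, k_{2j}). It loses A_c^i at time ρ_j + k_{cj} + i. Rule (g) therefore deletes nothing there before time ρ_j + k + 4.

It loses New at time ρ_j + 1, so (c) and (f) apply only in the state S_{ρ_j}. It loses Tr_{θ_j} at time ρ_j + 1 and Tr′_{θ_j} at time ρ_j + 2. Its other Tr- and Tr′-marks are not deleted before time ρ_j + k + 4.

Through the rules (e) for θ_j, this vertex makes each complete out-neighbor lose two kinds of marks, unless they are already gone:

- St_{q_{j+1}}, at time ρ_j + 3 = ρ_{j+1};
- A_c⁰, at time ρ_j + k_{cj} + d_c(θ_j) + 3 = ρ_{j+1} + k_{c,j+1}.

Signals for other situations arrive no earlier than ρ_j + k + 5, which is later than all of these.

Both ρ_j and ρ_j + k_{cj} increase strictly with j. So the earliest signals at a vertex of distance j ≥ 1 come from its in-neighbors of distance j−1, and they arrive at the claimed times. At distance 0, rule (a) acts at time 1, before any signal. Every deletion depends only on earlier states, so induction on time proves the claim.

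By (g), stage semantics deletes every mark other than Go at every reachable vertex. By (f), it deletes Go at distance j exactly when q_j ≠ h. End semantics deletes everything that stage semantics does [14]. It also deletes Go at every reachable vertex, using (f) with q = q₀.

The two semantics therefore agree on all databases if M never halts. If M halts, they differ on a sufficiently long path of complete vertices. ∎

**Proof of Theorem 5.1(2).** Extend P_M by the rule

```
Δ_Halt(o) :- Halt(o), ΔSt_h(v), New(v)
```

Add the hard acyclic program of Theorem 3.2(1), over fresh relations, with an extra atom Δ_Halt(o′) in every body. Finally, for every head relation R, add

```
Δ_R(x) :- R(x), St_q0(u), ΔSt_q0(u)
```

These last rules never fire in a run. In the Datalog reading, either (a) derives nothing and the fixpoint is empty, or they derive everything in the second round. The program is thus bounded, and it is acyclic.

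If M does not halt, the claim shows that Δ_Halt is always empty. Only the rules of P_M fire, and stage semantics takes O(n) time by Theorem 4.4(1).

If M halts, add Halt(0) and a fixed, sufficiently long path of complete vertices to any instance of the hard program. That program then runs unchanged after a constant delay, so stage semantics needs n^{2−o(1)} time. An algorithm separating the two cases would decide whether M halts. ∎
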